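# Wasserstein information criteria from random low-dimensional sections of a Gaussian prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein information criteria rank experiments by the expected transport cost between the prior and the posterior. We prove that, for Gaussian priors, this cost can be read off from the span of a few prior samples. Let $f$ and $g$ be probability densities, bounded by $e^H$, with respect to a Gaussian measure $\mu$ on a separable Hilbert space. Restricting them to a random $k$-dimensional section gives a transport problem in $\mathbb R^k$. For every $1\le p<\infty$, its value equals $W_p^p(f\mu,g\mu)$ up to an expected error of order $(1+H)^{p/2+1}k^{-1/2}$, apart from logarithmic factors in $k$. This holds for the Cameron–Martin cost, and for the Hilbert norm when the covariance has trace at most one. No smoothness or convexity is assumed, and the constants depend only on $p$. For $p=1$ the bound is sharp in both $H$ and $k$, up to the logarithms.

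For inverse problems with a Gaussian prior, additive Gaussian noise and any square-integrable forward map, we obtain the same rate for the design criterion, with logarithmic dependence on the noise level. The criterion can therefore be computed with a number of forward evaluations that does not depend on the parameter dimension, although it is exponential in the reduced dimension.

## 1 Introduction

Bayesian optimal experimental design selects an experiment by maximizing an expected utility. Consider the inverse problem

$$Y=\mathcal G(X;\theta)+\mathcal E, \tag{1.1}$$

where $X\sim\mu$ is the unknown, $\theta$ is the design and $\mathcal E$ is noise. Helin, Marzouk and Rojo-Garcia [8] proposed the utility

$$U_p(\theta)=\mathbb E\,W_p^p(\mu,\mu^Y_\theta),$$

where $\mu^Y_\theta$ is the posterior. They showed that it is well defined on Hilbert spaces, and they bounded the error made in $U_1$ when $\mu$ is replaced by an empirical measure $\mu_M$.

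That bound is proportional to $W_2(\mu,\mu_M)$, so it deteriorates with the dimension. It also requires a Lipschitz forward map and noise that is not too small. The computations in [8] have one or two unknowns, and the high-dimensional case is left open there.

This paper shows that, for Gaussian priors, the parameter dimension can be removed from the problem. We use the prior samples as *directions* instead of *atoms*. We draw $k$ samples, evaluate the likelihood on their normalized linear combinations, and solve a transport problem in the $k$ coefficients.

It is not evident that this should work. In infinite dimensions the span of the samples is a null set. Its distinct points are at infinite Cameron–Martin distance from each other, so a transport plan on the span says nothing directly about the original problem. The proof shows that the *differential* descriptions of transport do restrict to the span, namely the continuity equation and the Hamilton–Jacobi inequality.

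### 1.1 Our contribution

The prior is Gaussian throughout. The cost is either the Cameron–Martin norm or the Hilbert norm, the latter in units where the covariance has trace at most one.

- **Dimension reduction for optimal transport.** For any two densities bounded by $e^H$, a random section of dimension $k$ preserves $W_p^p$ up to an expected error of order $(1+H)^{p/2+1}k^{-1/2}$, apart from logarithms (Theorem 3.1). For $p=1$, neither exponent can be improved for this reduction (Proposition 3.3).

- **Design criteria.** With $d$ observations in additive Gaussian noise, the same rate holds for $U_p$ (Theorem 3.2). The forward map only needs a finite second moment, and $H$ is replaced by $d\log(2+S)$, where $S$ is the signal-to-noise ratio. Empirical priors admit no bound of this kind (Example 2.2).

- **Dimension-free computation.** In these settings, $W_p^p$ and $U_p$ can be computed to accuracy $\epsilon$ with a number of evaluations that is independent of the dimension (Corollary 4.1). This number is exponential in $\epsilon^{-2}$ and in a power of $H$.

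### 1.2 Literature overview

Related design criteria are studied by Kerrigan, Naesseth and Rainforth [10], who use plug-in estimators, and by Wu, Liang and Yang [18], who prove stability bounds for integral probability metrics. Estimating transport costs from independent samples suffers from the curse of dimensionality [12, 15]. Reweighted empirical measures are analyzed in [5].

With oracle access to the target, Beigi, Etesami, Mahmoody and Najafi [2] construct polynomial-time transports from product measures. These attain the Knothe–Rosenblatt cost, which in general exceeds the optimal cost. Gradient-based dimension reduction for inverse problems [19] relies on differentiability and on spectral decay. The span of prior samples is familiar from ensemble Kalman inversion [9]. Transport with Cameron–Martin cost was developed by Feyel and Üstünel [6].

Two earlier ideas are closest to our method. Ghazi, Kamath and Raghavendra [7] used the same substitution (2.1) to preserve correlations between low-degree polynomials of Gaussian variables. Klartag and Regev [11] used hypercontractivity to show that random subspheres sample sets accurately, and the first part of Lemma 3.6 is a Gaussian form of their argument. Both works concern integrals of given functions. A transport cost involves an optimization over potentials that may adapt to the section, and Proposition 3.7 is the new estimate that controls them. We also use the dynamic formulation of transport [3] and McCann's Jacobian inequality [13], the latter in the manner of Cordero-Erausquin [4].

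Section 2 defines the reduced problem. Section 3 states and proves the error bounds. Section 4 gives the algorithm, and Section 5 concludes.

## 2 Wasserstein criteria and random sections

### 2.1 The two costs

Let $\mathcal X$ be a separable Hilbert space, and let $\mu=\mathcal N(0,C_0)$ with $C_0$ injective. Fix $p\in[1,\infty)$. We measure displacements by one of two norms:

- **(S)** the standard norm $N(v)=\|v\|$, where we assume $\operatorname{Tr}C_0\le1$;
- **(W)** the weighted norm $N(v)=\|C_0^{-1/2}v\|$, which is infinite outside the Cameron–Martin space.

The normalization in (S) is a choice of units. Without it, the error bounds are multiplied by $(\operatorname{Tr}C_0)^{p/2}$. Case (W) extends the precision-weighted criterion of [8, Section 2.2].

For probability densities $f,g$ with respect to $\mu$, set

$$\mathcal T(f,g)=\inf\big\{\mathbb E\,N(X_1-X_0)^p:\ X_0\sim g\mu,\ X_1\sim f\mu\big\}.$$

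In (1.1) we take $\mathcal E\sim\mathcal N(0,\Gamma)$ on $\mathbb R^d$, with $\Gamma$ invertible. We write $\|\cdot\|_\Gamma=|\Gamma^{-1/2}\cdot|$ and suppress $\theta$. If $\pi(y)$ is the evidence and $f_y=d\mu^y/d\mu$, then

$$U_p=\int\mathcal T(f_y,1)\,\pi(y)\,dy .$$

### 2.2 The reduced problem

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$.

**Definition 2.1.** Let $\xi_1,\dots,\xi_k$ be independent samples from $\mu$. The *random section* is the map

$$\iota(a)=\frac1{|a|}\sum_{i=1}^k a_i\xi_i,\qquad a\in\mathbb R^k\setminus\{0\}. \tag{2.1}$$

The *reduced seminorm* is

$$N_k(w)=k^{-1/2}\Big\|\sum_i w_i\xi_i\Big\|\ \text{ in case (S)},\qquad N_k(w)=|w|\ \text{ in case (W)}.$$

For each fixed $a$, the point $\iota(a)$ has law $\mu$. We write $\tilde F=F\circ\iota$ for any function $F$ on $\mathcal X$.

For a density $f$, let $Z_f=\int\tilde f\,d\gamma_k$. Put $\hat f=\tilde f/Z_f$ if $Z_f\ge1/2$, and $\hat f=1$ otherwise. Let $\mathcal T_k(f,g)$ be the optimal cost between $\hat f\gamma_k$ and $\hat g\gamma_k$ for the cost function $N_k^p$.

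Finally, let $U_p^{(k)}$ be the Wasserstein criterion of the $k$-dimensional inverse problem with prior $\gamma_k$, forward map $\mathcal G\circ\iota$, noise $\mathcal E$ and cost $N_k^p$.

The next example shows why the samples should not be used as atoms.

**Example 2.2.** In case (S), take $\mathcal X=\mathbb R^n$, $C_0=I/n$, $\mathcal G(x)=\sqrt n\,x_1$ and $\Gamma=1$. Then $U_p=O(n^{-p/2})$.

Now replace $\mu$ by an empirical measure with $M\ge2$ atoms, and let $n\to\infty$. All distances between atoms tend to $\sqrt2$, while the law of the posterior weights does not depend on $n$. The mean of the empirical criterion therefore tends to $2^{p/2}$ times the expected total variation distance between the discrete prior and posterior. This limit is bounded away from zero uniformly in $M$.

## 3 Error bounds for random sections

From now on, $C$ and $c$ denote positive constants that depend only on $p$.

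**Theorem 3.1.** Let $f,g\le e^H$ be probability densities with respect to $\mu$. Let $k\ge2$, and put $\Lambda=2+H+\log k$. In both cases (S) and (W),

$$\mathbb E\,\big|\mathcal T_k(f,g)-\mathcal T(f,g)\big|\le C\,\frac{\Lambda^{p/2+1}\log k}{\sqrt k}.$$

**Theorem 3.2.** Suppose that $\mathcal G$ is measurable and that $\mathbb E^\mu\|\mathcal G(X)\|_\Gamma^2\le S^2d$. Put $\bar H=d\log(2+S)$. In both cases (S) and (W), for $k\ge2$,

$$\mathbb E\,\big|U_p^{(k)}-U_p\big|\le C\,\frac{(\bar H+\log k)^{p/2+1}\log k}{\sqrt k}.$$

**Proposition 3.3.** Let $p=1$. For all sufficiently large $H$ and all $k\ge H^2$, there is a probability density $f\le e^H$ with respect to $\gamma_1$ such that, in both cases,

$$\mathbb E\,|\mathcal T_k(f,1)-\mathcal T(f,1)|\ge c\,H^{3/2}k^{-1/2}.$$

To prove Theorem 3.1, we restrict an optimal flow to the section to get an upper bound on $\mathcal T_k$, and we restrict a nearly optimal potential to get a lower bound. Section 3.1 collects the tools. Section 3.2 shows that the restricted flow nearly satisfies the continuity equation. The remaining subsections complete the proofs.

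### 3.1 Basic properties

Until the last step of Section 3.3 we take $\mathcal X$ finite-dimensional. After whitening, $\mu=\gamma_n$ and $N(v)=|Bv|$, with $\|B\|_{HS}\le1$ in case (S) and $B=I$ in case (W). If $\Xi$ is the standard Gaussian $n\times k$ matrix with columns $\xi_i$, then $\iota(a)=\Xi a/|a|$. In case (S), $N_k(w)=|B\Xi w|/\sqrt k$.

We use the following notation.

- $\|\cdot\|_r$ is the $L^r$ norm for the standard Gaussian measure on the relevant space.
- $P_t\phi(x)=\int\phi(e^{-t}x+\sqrt{1-e^{-2t}}\,z)\,\gamma(dz)$ is the Ornstein–Uhlenbeck semigroup.
- $\delta j=\langle x,j\rangle-\operatorname{div}j$ is the Gaussian adjoint of the gradient.
- $\Pi_a$ is the orthogonal projection onto $a^\perp$.
- $q=\Lambda/(\Lambda-1)\in(1,2]$ is the exponent conjugate to $\Lambda$.

Every probability density bounded by $e^\Lambda$ has $L^q$ norm at most $e$.

The next two lemmas hold in every dimension and for every seminorm $N=|B\,\cdot|$. We will also apply them to the reduced problem.

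**Lemma 3.4.** Let $f,g\le K$ be probability densities with respect to $\gamma_n$. There is an optimal coupling $(X_0,X_1)$ for the cost $N^p$ such that, with $V=X_1-X_0$:

1. for each $s\in[0,1]$, the law of $X_0+sV$ has density at most $K$ with respect to $\gamma_n$;
2. $\mathbb E\exp(|V|^2/8)\le K$.

In particular, if $N\le\beta|\cdot|$, then

$$\mathcal T(f,g)\le C\beta^p(1+\log K)^{p/2}. \tag{3.1}$$

*Proof.* Suppose first that $p>1$ and that $B$ is invertible. The optimal coupling is induced by a map whose approximate differential has positive real eigenvalues almost everywhere. The interpolating maps are essentially injective and satisfy the change of variables formula. For these facts see [1, Theorem 6.2.7, Lemma 5.5.3 and the proof of Proposition 9.3.9], applied in the coordinates $Bx$.

By concavity of the logarithm, the Lebesgue densities $m_s$ of $X_s=X_0+sV$ therefore satisfy

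$$m_s(X_s)\le m_0(X_0)^{1-s}m_1(X_1)^s\quad\text{almost surely}.$$

Dividing by the Gaussian density, we find that the density $\rho_s$ of $X_s$ with respect to $\gamma_n$ satisfies

$$\rho_s(X_s)\le K\exp\big(-s(1-s)|V|^2/2\big).$$

This gives the first claim. The second follows by taking $s=1/2$, because $\mathbb E[1/\rho_{1/2}(X_{1/2})]\le1$.

In general, replace $p$ by $p+\eta$ and $B^\top B$ by $B^\top B+\eta I$, and take a weak limit of the couplings as $\eta\to0$. Both bounds persist. The limit is optimal because the marginals have all moments. ∎

**Lemma 3.5.** Let $N\le2|\cdot|$, and let $f,g\le e^\Lambda$ be probability densities. There is a smooth function $\phi_s(x)$ on $[0,1]\times\mathbb R^n$, with bounded first derivatives, such that for all $v$, $s$ and $t>0$,

$$\partial_s\phi+\langle\nabla\phi,v\rangle\le N(v)^p,\qquad |\langle\nabla\phi,v\rangle|\le C\Lambda^{(p-1)/2}N(v), \tag{3.2}$$

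$$\|\phi_s\|_\Lambda+t^{-1/2}\|\phi_s-P_t\phi_s\|_\Lambda\le C\Lambda^{p/2}, \tag{3.3}$$

$$\mathcal T(f,g)\le\int\phi_1f\,d\gamma_n-\int\phi_0g\,d\gamma_n+C\Lambda^{p/2}e^{-\Lambda}. \tag{3.4}$$

*Proof.* Let $R=C_1\sqrt\Lambda$ and $\ell=pR^{p-1}$. Define $c_R(v)=N(v)^p$ if $N(v)\le R$, and $c_R(v)=\ell N(v)-(p-1)R^p$ otherwise. This cost is convex, is at most $N^p$, and is $\ell$-Lipschitz for $N$. Let $\mathcal T^R$ be its optimal value.

Take an optimal coupling for $c_R$, and let $m$ be the probability that its displacement $V$ has $N(V)>R$. If $m>0$, the coupling conditioned on this event is optimal between its own marginals, whose densities are at most $e^\Lambda/m$. By (3.1),

$$R^p\le C(\Lambda+\log(1/m))^{p/2}.$$

For $C_1$ large, this forces $m\le e^{-\Lambda}$. Recoupling this part optimally for $N^p$ and using (3.1) again gives

$$\mathcal T\le\mathcal T^R+C\Lambda^{p/2}e^{-\Lambda}.$$

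By Kantorovich duality [17, Theorem 5.10], $\mathcal T^R=\int\phi_1f\,d\gamma_n-\int\phi_0g\,d\gamma_n$, where $\phi_0$ is $\ell$-Lipschitz for $N$ and

$$\phi_s(x)=\inf_z\big\{\phi_0(z)+s\,c_R((x-z)/s)\big\}.$$

Each $\phi_s$ is $\ell$-Lipschitz for $N$. The semigroup property of this formula gives

$$\phi_{s+h}(x+hv)\le\phi_s(x)+h\,c_R(v),\qquad -(p-1)R^p\le\partial_s\phi\le0 .$$

Mollification in $(s,x)$ preserves these inequalities and changes $\phi$ by an arbitrarily small uniform am. This proves (3.2) and (3.4).

For (3.3), normalize $\int\phi_0\,d\gamma_n=0$, so that $|\int\phi_s\,d\gamma_n|\le C\Lambda^{p/2}$. We use the Maurey–Pisier rotation [16]. If $x,z$ are independent standard Gaussian vectors, then so are $x\cos\alpha+z\sin\alpha$ and its derivative in $\alpha$. Integrating along this path gives

$$\|\phi_s-P_t\phi_s\|_\Lambda\le2\ell\sqrt\Lambda\,\arccos(e^{-t}),\qquad 0<t\le\infty .$$

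This yields (3.3). ∎

For a scalar or vector function $F$, define

$$[F]=\|F\|_1+e^{-\Lambda}\|F\|_2 .$$

The next lemma bounds the sampling error of a section essentially by an $L^1$ norm. This is why Theorem 3.1 depends on $H$ and not on $e^H$.

**Lemma 3.6.** Let $m\ge\max(\Lambda^2,6)$. Let $\Xi$ be a standard Gaussian $n\times m$ matrix, and let $\sigma$ be the uniform probability measure on $S^{m-1}$. For $F\in L^2(\gamma_n)$ and a vector field $J\in W^{1,2}(\gamma_n)$,

$$\mathbb E\Big|\int F(\Xi u)\,\sigma(du)-\int F\,d\gamma_n\Big|^2\le\frac{C\Lambda^2}{m}[F]^2,\qquad \mathbb E\Big|\int\delta J(\Xi u)\,\sigma(du)\Big|^2\le\frac{C\Lambda}{m}[J]^2 .$$

*Proof.* Let $F_l$ and $J_l$ denote the Hermite components of degree $l$. Let $\varrho$ be the inner product of two independent samples from $\sigma$. Its law is symmetric, and $\|\delta J_{l-1}\|_2^2\le l\|J_{l-1}\|_2^2$. Hence the two left-hand sides are at most $\mathbb E\Sigma_1$ and $\mathbb E\Sigma_2$, where

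$$\Sigma_1=\sum_{l\ge2\text{ even}}\varrho^l\|F_l\|_2^2,\qquad \Sigma_2=\sum_{l\ge2\text{ even}}l\varrho^l\|J_{l-1}\|_2^2 .$$

For $0\le\lambda\le1$, Nelson's hypercontractive inequality [14] and Hölder's inequality give

$$\sum_l\lambda^l\|F_l\|_2^2\le\|F\|_{1+\lambda}^2\le e^{4\Lambda\lambda}[F]^2 .$$

The same holds for $J$, since $|P_tJ|\le P_t|J|$.

If $|\varrho|\le1/2$, take $\lambda=\max(2|\varrho|,1/\Lambda)$. Then $l\varrho^l\le2\varrho^2\lambda^{l-2}$ for even $l\ge2$, so

$$\Sigma_1\le C\Lambda^2\varrho^2e^{8\Lambda|\varrho|}[F]^2,\qquad \Sigma_2\le C\Lambda\varrho^2e^{8\Lambda|\varrho|}[J]^2 .$$

The density of $\varrho$ is at most $C\sqrt m\,(1-\varrho^2)^{(m-3)/2}$. Since $\Lambda\le\sqrt m$, it follows that $\mathbb E\,\varrho^2e^{8\Lambda|\varrho|}\le C/m$.

If $|\varrho|>1/2$, use $l|\varrho|^l\le(1-|\varrho|)^{-1}$ and $\|\cdot\|_2\le e^\Lambda[\,\cdot\,]$. This range contributes at most

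$$Ce^{2\sqrt m}\sqrt m\,(3/4)^{(m-5)/2}[\,\cdot\,]^2\le C[\,\cdot\,]^2/m .$$

The lemma follows. ∎

### 3.2 Restriction of the continuity equation

For a vector field $j$ on $\mathbb R^n$, define a vector field on $\mathbb R^k$ and a scalar defect by

$$\mathcal Rj(a)=\frac{|a|}{k-1}\,\Pi_a\Xi^\top j(\iota(a)),\qquad \mathcal Dj=(\delta j)\circ\iota-\delta(\mathcal Rj).$$

The defect measures how far restriction is from commuting with the divergence. Its bound below involves no derivative of $j$.

**Proposition 3.7.** Let $k\ge4\Lambda^2$, and let $j\in W^{1,2}(\gamma_n)$ be smooth. For $0<t\le2$,

$$\big(\mathbb E\,\|P_t\mathcal Dj\|_q^q\big)^{1/q}\le C\sqrt{\frac{\Lambda}{kt}}\,\big(\|j\|_q+e^{-\Lambda}\|j\|_2\big).$$

*Proof.* Let $\cos\alpha=e^{-t}$, and let $a,b$ be independent samples from $\gamma_k$. The vectors

$$a_+=a\cos\alpha+b\sin\alpha,\qquad a_-=a\sin\alpha-b\cos\alpha$$

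are again independent with law $\gamma_k$. The field $\mathcal Rj$ is Lipschitz, and integration by parts in $b$ gives

$$P_t\delta(\mathcal Rj)(a)=\cot\alpha\;\mathbb E_b\langle a_-,\mathcal Rj(a_+)\rangle . \tag{3.5}$$

Let $\vartheta$ be the angle between $a$ and $a_+$. Write $u=a/|a|$ and $a_+/|a_+|=u\cos\vartheta+u'\sin\vartheta$. Given $(a,\vartheta)$, the vector $u'$ is uniform on the unit sphere of $u^\perp$. Put

$$x=\Xi u,\qquad z=\Xi u',\qquad x_+=x\cos\vartheta+z\sin\vartheta,\qquad x_-=x\sin\vartheta-z\cos\vartheta .$$

Then $x_+=\iota(a_+)$. Given $(a,b)$, the vectors $x_+$ and $x_-$ are independent with law $\gamma_n$.

The variables

$$r_+=|a_+|,\qquad r_-=|\Pi_{a_+}a_-|,\qquad \zeta=\langle a_-,a_+\rangle/r_+$$

are independent, with laws $\chi_k$, $\chi_{k-1}$ and $\mathcal N(0,1)$. Resolving $a=a_+\cos\alpha+a_-\sin\alpha$ along $a_+$ and orthogonally to it gives

$$\cot\vartheta=\frac{r_+\cot\alpha+\zeta}{r_-},\qquad \Pi_{a_+}a_-=r_-(u\sin\vartheta-u'\cos\vartheta).$$

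Consequently,

$$\langle a_-,\mathcal Rj(a_+)\rangle=\frac{r_+r_-}{k-1}\langle x_-,j(x_+)\rangle . \tag{3.6}$$

Next let $J_{x,\vartheta}(z)=j(x\cos\vartheta+z\sin\vartheta)$. Its divergence in $z$ is $\sin\vartheta\,\operatorname{div}j(x_+)$, and $x_+-z/\sin\vartheta=x_-\cot\vartheta$. Therefore

$$\delta j(x_+)=\frac{\delta J_{x,\vartheta}(z)}{\sin\vartheta}+\cot\vartheta\,\langle x_-,j(x_+)\rangle . \tag{3.7}$$

Combining (3.5), (3.6) and (3.7), we obtain the identity

$$P_t\mathcal Dj(a)=\mathbb E_b\Big[\frac{\delta J_{x,\vartheta}(\Xi u')}{\sin\vartheta}\Big]+\mathbb E_b\big[\kappa\,\langle x_-,j(x_+)\rangle\big], \tag{3.8}$$

where

$$\kappa=\frac{r_+}{r_-}\Big(1-\frac{r_-^2}{k-1}\Big)\cot\alpha+\frac{\zeta}{r_-}.$$

Since $\cot\alpha\le(2t)^{-1/2}$, $t\le2$ and $k\ge16$, we have

$$\mathbb E\kappa^2\le\frac C{kt},\qquad \mathbb E\sin^{-2}\vartheta\le\frac Ct .$$

For the second term of (3.8), apply Jensen's inequality and condition on $(a,b)$. By the independence of $x_+$ and $x_-$, its $L^q$ norm over $(a,\Xi)$ is at most $C(kt)^{-1/2}\|j\|_q$.

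For the first term, condition on $(a,\vartheta,x)$. The restriction of $\Xi$ to $u^\perp$ is a standard Gaussian matrix independent of $x$. By Lemma 3.6 with $m=k-1$, the average of $\delta J_{x,\vartheta}(\Xi u')$ over $u'$ has conditional $L^2$ norm at most $C\sqrt{\Lambda/k}\,[J_{x,\vartheta}]$. Since $1\le q\le2$, Jensen's inequality gives, for every $\vartheta$,

$$\big(\mathbb E_x[J_{x,\vartheta}]^q\big)^{1/q}\le\|j\|_q+e^{-\Lambda}\|j\|_2 .$$

The bound on $\mathbb E\sin^{-2}\vartheta$ completes the proof. ∎

### 3.3 Proof of Theorem 3.1

Write $\mathcal T$ and $\mathcal T_k$ for the two costs, and put

$$\Delta=\Lambda^{p/2+1}k^{-1/2}\log k .$$

Let $\beta$ be the smallest constant with $N_k\le\beta|\cdot|$. In case (W), $\beta=1$. In case (S), $\beta\le\|B\Xi\|_{HS}/\sqrt k$. Gaussian concentration gives, in both cases,

$$\mathbb P(\beta>1+r)\le e^{-kr^2/2}. \tag{3.9}$$

We always have $\hat f,\hat g\le2e^H\le e^\Lambda$. By (3.1),

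$$\mathcal T\le C\Lambda^{p/2},\qquad \mathcal T_k\le C\beta^p\Lambda^{p/2}. \tag{3.10}$$

This proves the theorem when $k<4\Lambda^2$, so assume $k\ge4\Lambda^2$.

Since $[f],[g]\le2$, Lemma 3.6 gives

$$\mathbb E|Z_f-1|^2+\mathbb E|Z_g-1|^2\le C\Lambda^2/k. \tag{3.11}$$

Let $\Omega=\{Z_f\ge1/2,\ Z_g\ge1/2,\ \beta\le2\}$. By (3.9), (3.10) and (3.11),

$$\mathbb E\big[(\mathcal T+\mathcal T_k)\mathbf 1_{\Omega^c}\big]\le C\Delta .$$

We also have $|\mathcal T_k-\mathcal T|=(\mathcal T_k-\mathcal T)+2(\mathcal T-\mathcal T_k)_+$. It therefore suffices to prove

$$\mathbb E[\mathcal T_k\mathbf 1_\Omega]\le\mathcal T+C\Delta,\qquad \mathbb E[(\mathcal T-\mathcal T_k)_+\mathbf 1_\Omega]\le C\Delta . \tag{3.12}$$

**Step 1: the upper bound.** Take the coupling of Lemma 3.4 for $f$ and $g$. Choose $\eta>0$ so small that

$$\|P_\eta f-f\|_q+\|P_\eta g-g\|_q\le1/k .$$

With $X'\sim\gamma_n$ independent of the coupling, let

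$$X_s^\eta=e^{-\eta}(X_0+sV)+\sqrt{1-e^{-2\eta}}\,X'.$$

Let $\rho_s$ be the density of $X_s^\eta$ with respect to $\gamma_n$. Put $v_s(x)=\mathbb E[e^{-\eta}V\mid X_s^\eta=x]$ and $j_s=\rho_sv_s$. Then

$$\rho_0=P_\eta g,\qquad\rho_1=P_\eta f,\qquad 0<\rho_s\le e^H,\qquad \partial_s\rho_s=\delta j_s .$$

The field $j_s$ is smooth and lies in $W^{1,2}(\gamma_n)$, because it is the image of an $L^2$ field under $P_\eta$. Jensen's inequality gives $\|j_s\|_r^r\le e^{(r-1)H}\mathbb E|V|^r$, and hence

$$\|j_s\|_q+e^{-\Lambda}\|j_s\|_2\le C\sqrt\Lambda . \tag{3.13}$$

Fix a section in $\Omega$, and let $\psi$ be the potential of Lemma 3.5 for the reduced problem. The final bounds below do not involve $\psi$, so no measurable selection is needed.

Put $\bar\psi_s=P_{1/k}\psi_s$. Since $\nabla P_t=e^{-t}P_t\nabla$, the function $\bar\psi$ still satisfies (3.2). We also have $\|\hat f-\tilde f\|_q\le e|Z_f-1|$, and likewise for $g$. So (3.3), (3.4) and Hölder's inequality give

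$$\mathcal T_k\le\int\bar\psi_1\tilde\rho_1\,d\gamma_k-\int\bar\psi_0\tilde\rho_0\,d\gamma_k+E_1,$$

where

$$E_1=C\Lambda^{p/2}\big(k^{-1/2}+|Z_f-1|+|Z_g-1|+\|\tilde\rho_1-\tilde f\|_q+\|\tilde\rho_0-\tilde g\|_q\big).$$

By (3.11) and the choice of $\eta$, we have $\mathbb EE_1\le C\Delta$.

On the section, the continuity equation reads $\partial_s\tilde\rho_s=\delta(\tilde\rho_s\mathcal Rv_s)+\mathcal Dj_s$. Test it against $\bar\psi_s$ and apply (3.2). This gives

$$\mathcal T_k\le E_1+\int_0^1\!\!\int\tilde\rho_s\,N_k(\mathcal Rv_s)^p\,d\gamma_k\,ds+\int_0^1\!\!\int\psi_s\,P_{1/k}\mathcal Dj_s\,d\gamma_k\,ds. \tag{3.14}$$

*The first integral.* Let $a\sim\gamma_k$. Condition on $x=\iota(a)$ and write $v=v_s(x)$. We have $\Xi\Pi_a\Xi^\top=\sum_{i<k}z_iz_i^\top$, where the $z_i$ are independent standard Gaussian vectors, independent of $(a,x)$.

In case (W), $N_k(\mathcal Rv_s)$ has the law of $|v|\chi_k\chi_{k-1}/(k-1)$, with independent chi variables. In case (S),

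$$N_k(\mathcal Rv_s)=\frac{|a|}{\sqrt k}\,|Bv+Q|,\qquad Q=\frac1{k-1}\sum_{i<k}B\big(z_i\langle z_i,v\rangle-v\big).$$

Here $Q$ is a Gaussian polynomial of degree two with $\mathbb E|Q|^2\le2|v|^2/(k-1)$, so its $L^p$ norm is at most $C|v|/\sqrt k$.

In both cases, the conditional $L^p$ norm of $N_k(\mathcal Rv_s)$ is at most $N(v)+C|v|/\sqrt k$. By Jensen's inequality, the expectation of the first integral in (3.14) is at most

$$\mathbb E\big(N(V)+C|V|/\sqrt k\big)^p\le\mathcal T+C\Lambda^{p/2}/\sqrt k .$$

*The second integral.* Let $t_l=2^l/k$, and choose $L$ with $1\le t_L<2$. Then

$$P_{t_0}=P_{t_L}+\sum_{l<L}(I-P_{t_l})P_{t_l}.$$

By symmetry of the semigroup and (3.3),

$$\Big|\int\psi_s\,P_{1/k}\mathcal Dj_s\,d\gamma_k\Big|\le C\Lambda^{p/2}\sum_{l=0}^L\sqrt{t_l}\,\|P_{t_l}\mathcal Dj_s\|_q .$$

By Proposition 3.7 and (3.13), each summand has expectation at most $C\Lambda/\sqrt k$. There are $O(\log k)$ summands. This proves the first inequality in (3.12).

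**Step 2: the lower bound.** Let $\phi$ be the potential of Lemma 3.5 for the original problem. By (3.3),

$$[\phi_1f]+[\phi_0g]\le C\Lambda^{p/2},\qquad \mathbb E\|\tilde\phi_s\|_\Lambda^2\le C\Lambda^p .$$

Apply Lemma 3.6 to $\phi_1f$ and $\phi_0g$. Then replace $\tilde f,\tilde g$ by $\hat f,\hat g$, using (3.11) and the Cauchy–Schwarz inequality. Together with (3.4), this shows that on $\Omega$,

$$\mathcal T\le\int\tilde\phi_1\hat f\,d\gamma_k-\int\tilde\phi_0\hat g\,d\gamma_k+E_2, \tag{3.15}$$

where $E_2\ge0$ and $\mathbb EE_2\le C\Delta$.

The derivative of $\iota$ at $a$ is $\Xi\Pi_a/|a|$. We claim that on $\Omega$, for all $w\in\mathbb R^k$,

$$\partial_s\tilde\phi_s(a)+\langle\nabla\tilde\phi_s(a),w\rangle\le N_k(w)^p+C\Lambda^{(p-1)/2}\,\omega_s(a)\,|w|, \tag{3.16}$$

with $\omega_s$ defined as follows. Put $x=\iota(a)$.

- In case (W), write $\nabla\phi_s(x)=|\nabla\phi_s(x)|\,\mathbf n_s(x)$ with $|\mathbf n_s|=1$. Apply (3.2) with $v=|w|\,\mathbf n_s(x)$. This gives (3.16) with
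$$\omega_s(a)=\big(|\Pi_a\Xi^\top\mathbf n_s(x)|-|a|\big)_+\big/|a|.$$
For fixed $a$, the variable $|\Pi_a\Xi^\top\mathbf n_s(x)|$ has law $\chi_{k-1}$.

- In case (S), put $v=\Xi w/\sqrt k$, so that $N(v)=N_k(w)\le2|w|$. We have
$$\frac{\Xi\Pi_aw}{|a|}=v+\Big(\frac{\sqrt k}{|a|}-1\Big)v-\frac{\langle a,w\rangle}{|a|^2}\,x .$$
Then (3.2) gives (3.16) with
$$\omega_s(a)=\big(2\big|\sqrt k-|a|\big|+N(x)\big)\big/|a|.$$

In both cases, Gaussian concentration bounds the $L^{4\Lambda}$ norm of the numerator, over $(a,\Xi)$, by $C\sqrt\Lambda$. The same norm of $1/|a|$ is at most $C/\sqrt k$, because $4\Lambda\le k/2$. Therefore

$$\mathbb E\|\omega_s\|_{2\Lambda}\le C\sqrt{\Lambda/k}. \tag{3.17}$$

Fix a section in $\Omega$, and take the coupling $(a_0,a_1)$ of Lemma 3.4 for the reduced problem. Put $w=a_1-a_0$ and $a_s=a_0+sw$. Each $a_s$ has density at most $e^\Lambda$, and $w$ has $L^2$ norm at most $C\sqrt\Lambda$. In particular, $\int_0^1|w|/|a_s|\,ds$ has finite mean, so the segment almost surely avoids the origin.

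By Hölder's inequality, $\omega_s(a_s)$ has $L^2$ norm at most $\sqrt e\,\|\omega_s\|_{2\Lambda}$. Integrating (3.16) along the segments gives

$$\int\tilde\phi_1\hat f\,d\gamma_k-\int\tilde\phi_0\hat g\,d\gamma_k\le\mathcal T_k+C\Lambda^{p/2}\int_0^1\|\omega_s\|_{2\Lambda}\,ds .$$

Together with (3.15) and (3.17), this proves the second inequality in (3.12).

**Step 3: infinite dimensions.** Let $f_n,g_n$ be the conditional expectations of $f,g$ given the first $n$ coordinates in an eigenbasis of $C_0$. They are bounded by $e^H$ and converge in $L^2(\mu)$. Let $\mathcal T^n$ be the corresponding $n$-dimensional cost.

Projecting a coupling gives $\mathcal T^n\le\mathcal T$. Conversely, adding a common Gaussian tail to an optimal $n$-dimensional coupling couples $f_n\mu$ and $g_n\mu$ at cost $\mathcal T^n$. These couplings are tight and $N$ is lower semicontinuous. Hence $\mathcal T^n\to\mathcal T$.

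Along a subsequence, $\tilde f_n\to\tilde f$ and $\tilde g_n\to\tilde g$ in $L^2(\gamma_k)$ almost surely. The reduced seminorms also converge. So (3.9), (3.10) and (3.11) persist, and the reduced costs converge on the event $\{Z_f,Z_g>1/2\}$. We apply Fatou's lemma on this event, and (3.9)–(3.11) on its complement. ∎

### 3.4 Proof of Theorem 3.2

We may take $\Gamma=I$. The posterior density satisfies $f_y\le e^{H(y)}$, where

$$H(y)=\log\frac{(2\pi)^{-d/2}}{\pi(y)}\ge0 .$$

We first bound the tail of $H(Y)$. Let $\tau^2=(1+S^2)d$, so that $\mathbb E|Y|^2\le\tau^2$. Consider the probability density

$$\varrho(y)=A^{-1}(1+|y|^2/\tau^2)^{-d}.$$

Its normalizing constant is a beta integral, and Stirling's formula gives $A\le(C(1+S))^d$. We have

$$H(Y)\le\log A+d\log(1+|Y|^2/\tau^2)+\log\frac{\varrho(Y)}{\pi(Y)}.$$

The arguments of the last two logarithms have mean at most $2$. Markov's inequality therefore gives

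$$\mathbb P\big(H(Y)>C\bar H(1+r)\big)\le4e^{-r},\qquad r\ge0. \tag{3.18}$$

Put $\Lambda(y)=2+H(y)+\log k$ and $Z_y=Z_{f_y}$. The reduced evidence is $Z_y\pi(y)$, so

$$U_p^{(k)}=\int Z_y\mathcal T'_y\,\pi(y)\,dy,$$

where $\mathcal T'_y$ is the reduced cost between $\gamma_k$ and $(\tilde f_y/Z_y)\gamma_k$.

On the event $\{\beta\le2\}$,

$$|Z_y\mathcal T'_y-\mathcal T_k(f_y,1)|\le C\Lambda(y)^{p/2}|Z_y-1|.$$

Indeed, if $Z_y\ge1/2$, then $\mathcal T'_y=\mathcal T_k(f_y,1)$ and (3.10) applies. If $Z_y<1/2$, then $\mathcal T_k(f_y,1)=0$, and (3.1) gives

$$Z_y\mathcal T'_y\le CZ_y\big(\Lambda(y)+\log(1/Z_y)\big)^{p/2}\le C\Lambda(y)^{p/2}.$$

Moreover, $\mathbb E|Z_y-1|\le C\Lambda(y)/\sqrt k$. This follows from (3.11) when $k\ge4\Lambda(y)^2$, and from $\mathbb EZ_y=1$ otherwise. Theorem 3.1 now yields

$$\mathbb E\big[|U_p^{(k)}-U_p|\,\mathbf 1_{\beta\le2}\big]\le C\,\mathbb E\big[\Lambda(Y)^{p/2+1}\big]\,\frac{\log k}{\sqrt k}.$$

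The posteriors average to the prior, so $U_p^{(k)}\le2^p\int N_k^p\,d\gamma_k\le C\beta^pk^{p/2}$. Also $U_p\le C\,\mathbb E\Lambda(Y)^{p/2}$. By (3.9), the event $\{\beta>2\}$ contributes no more than the last displayed bound. An application of (3.18) finishes the proof. ∎

### 3.5 Proof of Proposition 3.3

Let $\varphi$ be the standard normal density, let $Q(h)=\gamma_1([h,\infty))$, and let $M=Q/\varphi$ be the Mills ratio. Choose $h$ with $Q(h)=e^{-H}$, so that $H\le h^2\le2H$ for large $H$. Put

$$f=\frac12+\frac{\mathbf 1_{[h,\infty)}}{2Q(h)}.$$

Since $f$ is nondecreasing, $\mathcal T(f,1)$ is the mean of $f\gamma_1$. This mean is $1/(2M(h))\ge h/2$.

Here $\Xi$ is a row vector, and after a rotation $\iota(a)=|\Xi|\,a_1/|a|$. We work on the event $\sqrt k+2\le|\Xi|\le\sqrt k+3$, which has probability at least $c$. On this event, $N_k(w)\ge|w_1|$ in both cases.

Let $\tau=h/|\Xi|$, and define

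$$I_0=\gamma_k(a_1\ge\tau|a|),\qquad I_1=\int_{a_1\ge\tau|a|}a_1\,d\gamma_k=\frac{(1-\tau^2)^{(k-1)/2}}{\sqrt{2\pi}}.$$

Comparing means gives $\mathcal T_k(f,1)\ge I_1/(Q(h)+I_0)$.

We have $h^2\le2\sqrt k$ and $|\Xi|^2-h^2\ge k+2\sqrt k$. Using $\log(1-r)\ge-r/(1-r)$, we obtain $I_1\ge\varphi(h)e^{h^2/(2\sqrt k)}$. Hence

$$Q(h)/I_1\le M(h)\big(1-ch^2/\sqrt k\big).$$

The density of $a_1/|a|$ at $r$ is at most $\sqrt{k/(2\pi)}\,(1-r^2)^{(k-3)/2}$. For $r\ge\tau$ we have $1-r^2\le(1-\tau^2)e^{\tau^2-r^2}$. Since $rM(r)$ is increasing,

$$\frac{I_0}{I_1}\le\frac{\sqrt k\;M(\tau\sqrt{k-3})}{(1-\tau^2)\sqrt{k-3}}\le M(h)\big(1+C/\sqrt k\big).$$

For large $h$, these estimates give $\mathcal T_k\ge(1+ch^2/\sqrt k)\,\mathcal T$ on an event of probability at least $c$. The claim follows. ∎

## 4 Algorithms

On the section, the empirical approximation of [8] can be used, since its cost now depends on $k$ and not on $\dim\mathcal X$. The procedure has three steps.

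1. Draw $k$ prior samples, and form $\iota$ and $N_k$.
2. Draw $M$ points $a^i$ from $\gamma_k$, and discard those with $|a^i|>3\sqrt k$.
3. Give the remaining points normalized weights proportional to $f(\iota(a^i))$ and to $g(\iota(a^i))$. Solve the discrete transport problem with cost $N_k^p$.

**Corollary 4.1.** Let $0<\epsilon<1$. Under the assumptions of Theorem 3.1, put $L=1+H$, and suppose that $L$ is known. Then $\mathcal T(f,g)$ can be estimated within $\epsilon$, with probability at least $2/3$, from

$$\exp\big(CL^{p+2}\epsilon^{-2}\log^{C}(3L/\epsilon)\big)$$

evaluations of $f$ and $g$. Their normalizing constants need not be known.

Under the assumptions of Theorem 3.2, the same holds for $U_p$, with $L=1+\bar H$ and evaluations of $\mathcal G$.

*Proof.* Choose $k$ of order $L^{p+2}\epsilon^{-2}\log^C(3L/\epsilon)$, with $k\ge4\Lambda^2$. By Theorem 3.1, (3.9) and (3.11), with probability at least $0.9$ the event $\Omega$ holds and $|\mathcal T_k-\mathcal T|\le\epsilon/2$.

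On $\Omega$ we have $\hat f,\hat g\le e^{\sqrt k}$. Conditioning on the ball of radius $3\sqrt k$ therefore changes either measure by at most $Ce^{-ck}$ in $W_p$.

Divide the ball into $J\le(Ck^{3/2})^k$ cells of diameter at most $1/k$. The importance sampling estimates of the cell masses have total expected error at most $(Je^{\sqrt k}/M)^{1/2}$. Take $M=k^{Ck}$. With probability at least $0.9$, the total error is then at most $k^{-3p}$ for both densities.

In that case each normalized discrete measure is within $C/k$ of its target in $W_p$. So the discrete cost differs from $\mathcal T_k$ by at most $C\Lambda^{p/2}/k\le\epsilon/2$.

For $U_p$, simulate $m=\lceil CL^p\epsilon^{-2}\rceil$ independent observations $Y_i$. By (3.10), (3.18) and Chebyshev's inequality, the following two statements hold together with probability at least $0.9$:

- the average of $\mathcal T(f_{Y_i},1)$ is within $\epsilon/2$ of $U_p$;
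- $H(Y_i)\le CL\log(3m)$ for every $i$.

Estimate each term within $\epsilon/2$ by the median of $O(\log(3m))$ independent runs of the procedure above. Each unnormalized value of $f_{Y_i}$ costs one evaluation of $\mathcal G$. ∎

Medians also give a guarantee for design selection. Suppose that every design in a finite set $\Theta$ satisfies the assumption of Theorem 3.2 with the same $S$ and $d$. Maximize the median of $U_p^{(k)}(\theta)$ over $O(\log(2|\Theta|/\eta))$ independent sections, shared by all designs. With probability at least $1-\eta$, the selected design is optimal up to a constant multiple of the error bound in that theorem.

## 5 Conclusions

For densities that are bounded relative to a Gaussian measure, the optimal transport cost is preserved by a random section whose dimension depends only on $p$, the accuracy and the logarithm of the bound. For inverse problems with a Gaussian prior and Gaussian noise, this gives an approximation of the Wasserstein criteria from $k$ prior samples at nearly the rate $k^{-1/2}$. It needs no regularity of the forward map and no lower bound on the noise level.

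Three limitations remain. The reduced problem must still be solved, and the evaluation count in Corollary 4.1 is a complexity bound that we have not tested numerically. Sharpness is proved only for $p=1$, and only for this reduction. Finally, the proof uses Gaussian rotation invariance, and we do not know whether general log-concave priors admit comparable sections.

## References

1. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.
2. S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.
3. J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.
4. D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.
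5. S. Coste and M. Goldman. The Wasserstein cost of importance sampling. arXiv:2605.30055.
6. D. Feyel and A. S. Üstünel. Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. *Probab. Theory Related Fields* 128, 2004.
7. B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *Computational Complexity Conference*, 2018.
8. T. Helin, Y. Marzouk and J. R. Rojo-Garcia. Bayesian optimal experimental design with Wasserstein information criteria. arXiv:2504.10092.
9. M. A. Iglesias, K. J. H. Law and A. M. Stuart. Ensemble Kalman methods for inverse problems. *Inverse Problems* 29, 2013.
10. G. Kerrigan, C. A. Naesseth and T. Rainforth. A geometric approach to optimal experimental design. arXiv:2510.14848.
11. B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
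12. T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.
13. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
14. E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
15. J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, Springer, 1986.
17. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
18. D. Wu, L. Liang and H. Yang. Beyond expected information gain: stable Bayesian optimal experimental design with integral probability metrics and plug-and-play extensions. arXiv:2604.21849.
19. O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.* 91, 2022.
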